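# Minimax-Optimal Flow Matching in Nearly Linear Time with SGD-Trained ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much computation gradient-trained flow matching needs to reach the minimax Wasserstein-2 rate. Let the target be any distribution on $[0,1]^d$ whose support has covering dimension $k\le d$. One pass of stochastic gradient descent (SGD) over $n$ observations trains the output layer of a sparse deep ReLU network so that deterministic Euler sampling has error $\tilde O(n^{-1/\max\{k,4\}})$. Training takes $\tilde O(n)$ operations in total. For $k\ne4$, polylogarithmically many passes remove the logarithms from the rate. Lower bounds show that the error, the training time and the network's description length are all optimal up to logarithms. We also treat a fully connected two-layer network with Gaussian initialization and every weight trained. For $k>4$ it attains the minimax rate with width $\tilde O(n^{1+15/k})$ and $\tilde O(n^{1+27/k})$ single-sample steps. The main tool is a stability theorem for the Euler sampler, under which a first-order velocity error $\delta$ at noise level $s$ contributes only $\tilde O(s^2\delta)$ to $W_2^2$.

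## 1 Introduction

Flow matching fits a velocity field by regression and generates data by integrating an ODE from Gaussian noise (Lipman et al., 2023; Liu et al., 2022). A complete guarantee must cover both the network that the optimizer returns and the discretized sampler.

For targets on $[0,1]^d$, Anonymous (2026, Theorem 5.1) state a $W_2$ error of $\tilde O(n^{-1/(3(d+5))})$, using polynomial width and more than $n^2$ full-batch gradient steps. Anand et al. (2026) reach the minimax rate $n^{-1/d}$ for $d>4$, but their resource bounds are polynomial only when noise is injected into the sampler. Appendix A reviews further work. Since reading the data already takes $n$ operations, we ask:

*Can gradient-trained flow matching, sampled deterministically, reach the minimax rate in about the time needed to read the data?*

There are two obstacles. First, the velocity of a general target has a Lipschitz constant that is polynomially large at small noise, and Grönwall's inequality exponentiates it. Second, a linear budget provides only about one training example per cell at noise level $n^{-1/d}$, so the velocity cannot be learned accurately there. We therefore need a stability estimate that tolerates large errors at small noise.

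### 1.1 Contributions

We answer the question affirmatively in Theorem 5.2 and Corollary 5.3, with matching lower bounds in Proposition 5.5. The table compares results for targets on $[0,1]^d$ with $d>4$. In the last two rows, $d$ may be replaced by any covering dimension $k>4$ of the support.

| | $W_2$ error | Network size | Gradient steps | Euler steps |
|---|---|---|---|---|
| Anonymous (2026) | $\tilde O(n^{-\frac1{3(d+5)}})$ | $\mathrm{poly}(n)$ | $\tilde\Theta(n^{2+\frac4{3(d+5)}})$, full batch | $O(n^{\frac4{3(d+5)}})$ |
| Anand et al. (2026), deterministic sampler | $O(n^{-1/d})$ | no polynomial bound | no polynomial bound | $O(n^{3/d})$ |
| This paper, dense network | $O(n^{-1/d})$ | $\tilde O(n^{1+15/d})$ | $\tilde O(n^{1+27/d})$, one sample each | $\tilde O(n^{2/d})$ |
| This paper, sparse network | $O(n^{-1/d})$ | $\tilde O(n)$ | $\tilde O(n)$, polylogarithmic time each | $\tilde O(n^{2/d})$ |

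These bounds assume no density, no smoothness and no Lipschitz constraint on the learned field.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $\sigma$ for the ReLU, and $z=(x,t)$. The symbol $\nabla$ is the derivative in $x$, and $S_\#\mu$ is a push-forward. Constants $c,C$ depend only on $d$ and on the constant $C_0$ below. The accuracy parameter $\epsilon=2^{-J}$ is assumed smaller than such a constant. We write $a\lesssim b$ or $a=\tilde O(b)$ when $a\le CJ^Cb$. Set
$$\Lambda=C_1J,\qquad \nu=\epsilon^{2d+30},\qquad T=1-\epsilon,$$
where $C_1=C_1(d)$ is a large integer.

**Flow matching.** Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\mu$ be independent. The law $\mu$ will be either the target $\pi_1$ or its empirical measure. Let $X_t=(1-t)X_0+tX_1$ have density $p_t$, and put $U=X_1-X_0$. The optimal velocity is $v(x,t)=\mathbb E[U\mid X_t=x]$. It is smooth, and it is Lipschitz in $x$ for $t\le T$ (Zhou and Liu, 2025). It satisfies $\partial_tp+\operatorname{div}(pv)=0$, so its flow carries $p_t$ to $p_{t'}$.

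**Assumption 2.1 (Support).** The support of $\mu$ lies in $[0,1]^d$. For some $k\in[0,d]$ and all $r\in(0,1]$, it can be covered by $C_0r^{-k}$ balls of radius $r$.

Every law on the cube satisfies this with $k=d$. Write $\bar k=\max\{k,4\}$.

**Time grid.** For $0\le\ell<J$, let $s_\ell=2^{-\ell}$ and call $I_\ell=[1-s_\ell,1-s_\ell/2)$ a *level*. Divide each level into $\Lambda^4$ *blocks* of length $\tau_\ell=s_\ell/(2\Lambda^4)$, and each block into $\epsilon^{-2}$ equal steps. This gives $0=t_0<\dots<t_N=T$ with $N=J\Lambda^4\epsilon^{-2}$. Put $r_\ell=s_\ell/\Lambda^2$. We drop the subscript when the level is fixed.

**Typical sets.** Define
$$q(x,t)=\int e^{-|x-ty|^2/(2(1-t)^2)}\mu(dy)=(2\pi)^{d/2}(1-t)^dp_t(x).$$
For $i=0,1,2$, let $G_i=\{(x,t):0\le t<T,\ q(x,t)\ge2^{-i}e^{-\Lambda}\}$, with time slices $G_i(t)$.

**Lemma 2.2 (Local analyticity).**

*(a) For every $t\in[0,T)$, $\Pr[X_t\notin G_0(t)]\le\nu$. If $(x,t)\in G_2$, then $\operatorname{dist}(x,t\operatorname{supp}\mu)\le2(1-t)\sqrt\Lambda$ and $\mathbb E[|U|^2\mid X_t=x]\le C\Lambda$.*

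*(b) Let $z\in G_2$ lie in level $\ell$. On the complex ball $|z'-z|<r_\ell$, the functions $q$ and $v$ are holomorphic, $|q(z')/q(z)-1|\le1/2$, and $|v(z')|\le C\sqrt\Lambda$.*

*(c) On the real ball of radius $r_\ell/2$ about such a point, derivatives of $v$ and $\log p$ in $(x,t)$ of any fixed order $j\ge1$ are $\lesssim s_\ell^{-j}$. Moreover $|\nabla v|\le1/\tau_\ell$ there.*

The proof is in Appendix G. By (a), $|(z,1)|\le\Lambda/2$ on $G_2$. By (b), if $x\in G_i(t)$ with $i\le1$, then $B(x,r_\ell)\subset G_{i+1}(t)$, and $p_t$ varies by a factor of at most $3$ on that ball.

## 3 Learning the Velocity Field

**Training objective.** We use the ordinary flow-matching loss $\frac12\mathbb E|f_\theta(X_t,t)-U|^2$, with $t$ uniform on $\{t_0,\dots,t_{N-1}\}$. For this random $t$, define
$$\|g\|_\ell^2=\mathbb E\big[|g(X_t,t)|^2\,\mathbf 1\{X_t\in G_2(t),\ t\in I_\ell\}\big],\qquad \|g\|^2=\sum_\ell\|g\|_\ell^2 .$$

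> **Algorithm 1: Flow matching by averaged SGD**
>
> 1. For $j=0,\dots,K-1$, draw a fresh $(X_0,X_1,t)$ and set $z_j=(X_t,t)$, $U_j=X_1-X_0$ and
> $$\theta_{j+1}=\theta_j-\eta\nabla_\theta\tfrac12|f_{\theta_j}(z_j)-U_j|^2 .$$
> 2. Return $\bar f=f_{\bar\theta}$, where $\bar\theta=K^{-1}\sum_{j<K}\theta_j$.

**Sparse architecture.** Take a block $b$ with left endpoint $t_b$ and length $\tau$. Take a node $c\in\tau\mathbb Z^d$ with $|c|\le\Lambda$, and a multi-index $\alpha\in\mathbb N^{d+1}$ of degree at most $\Lambda$. With $y=(z-(c,t_b))/\tau$, let
$$\phi^\circ_{b,c,\alpha}(z)=\mathbf 1\{t\in b\}\;y^\alpha\prod_{i=1}^d\sigma(1-|y_i|).$$
Appendix C.1 constructs a ReLU network $\phi_{b,c,\alpha}$ of size $\tilde O(1)$ with values in $[-1,1]$. At grid times it vanishes unless $t\in b$ and $|x-c|_\infty<\tau$, and it satisfies
$$|\phi_{b,c,\alpha}-\phi^\circ_{b,c,\alpha}|+|\nabla\phi_{b,c,\alpha}-\nabla\phi^\circ_{b,c,\alpha}|\le\nu\quad\text{for a.e. }x.\tag{1}$$
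The sparse network is $f_A=A\phi$, where $\phi$ lists all these features. The features are fixed and do not depend on the data. At most $R=2^d(\Lambda+1)^{d+1}$ of them are nonzero at any training input. We train $A$ from $A_0=0$ with $\eta=1/R$, and we always take $K\le\epsilon^{-(d+4)}$. The columns belonging to level $\ell$ are denoted $A^{(\ell)}$.

**Dense architecture.** With $\bar z=(x,t,1)$, let $f_\theta(z)=\sum_{i=1}^ma_i\sigma(w_i\cdot\bar z)$. Initialize $w_i\sim\mathcal N(0,I_{d+2})$ independently and $a_i=0\in\mathbb R^d$. All weights are trained with the same step size. Set
$$Q=\epsilon^{-(k+3)},\quad \vartheta=\epsilon^{\frac{k+7}{d+1}},\quad \zeta=\epsilon^4\vartheta^2,\quad m=\lceil Q/\zeta\rceil,\quad K=\lceil m/\zeta\rceil,\quad \eta=\zeta/m.\tag{2}$$
Since $\vartheta\ge\epsilon^4$, we have $m=O(\epsilon^{-(k+15)})$ and $K=O(\epsilon^{-(k+27)})$. In the analysis we write $f_\theta=A\phi_W$, where $A=\sqrt m\,[a_1\cdots a_m]$, the matrix $W$ has rows $w_i$, and $\phi_W(z)=\sigma(W\bar z)/\sqrt m$.

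### 3.1 Function Approximation

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(a) In the sparse network, only $\tilde O(s_\ell^{-k})$ features of level $\ell$ are nonzero somewhere on $G_2$ at a grid time. There is a matrix $A_*$ with $|A_*^{(\ell)}|^2\lesssim s_\ell^{-k}$ such that, at each grid time $t\in I_\ell$,*
$$|A_*\phi-v|+s_\ell|\nabla(A_*\phi-v)|\lesssim\nu\quad\text{a.e. on }G_2(t).$$

*(b) In the dense network, there is a matrix $A_*=A_*(W_0)$ with $\mathbb E|A_*|^2\lesssim Q$ and $\mathbb E\|A_*\phi_{W_0}-v\|^2\lesssim Q/m$.*

The proof is in Appendix C.

### 3.2 Training

**Theorem 3.2 (Convergence of SGD).** *Under Assumption 2.1, for each network there is an event $\Omega$ with $\Pr(\Omega^c)\lesssim\epsilon^2$ on which every $z_j$ lies in $G_2$, and such that the following hold.*

*(a) For the sparse network,*
$$\mathbb E[\mathbf 1_\Omega|\bar A^{(\ell)}|^2]\lesssim s_\ell^{-k},\qquad \mathbb E[\mathbf 1_\Omega\|\bar f-v\|_\ell^2]\lesssim s_\ell^{-k}/K.$$

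*(b) For the dense network, on $\Omega$ the rows of $W_0$ have norm at most $\Lambda$ and $|\bar W-W_0|\le1$. With $F=\bar A\phi_{W_0}$,*
$$\mathbb E[\mathbf 1_\Omega|\bar A|^2]\lesssim Q,\qquad \mathbb E[\mathbf 1_\Omega\|F-v\|^2]\lesssim\zeta.$$

The proof is in Appendix E.

## 4 Generalization

The loss measures only the values of the velocity, but the density produced by a deterministic sampler also depends on its Jacobian. We therefore define the *first-order error* at level $\ell$:
$$\delta_\ell(f)=\mathbb E\Big[\big(|f-v|+s_\ell|\nabla f-\nabla v|\big)(X_t,t)\,\mathbf 1\{X_t\in G_1(t)\}\ \Big|\ t\in I_\ell\Big].$$
SGD controls this error without any derivative penalty.

**Theorem 4.1.** *Under Assumption 2.1, the sparse network satisfies $\mathbb E[\mathbf 1_\Omega\delta_\ell(\bar f)]\lesssim(s_\ell^{-k}/K)^{1/2}$. The dense network satisfies $\mathbb E[\mathbf 1_\Omega\delta_\ell(\bar f)]\lesssim\epsilon^2$.*

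The proof is in Appendix D.

## 5 Sampling

Given a field $f$, let $\hat v$ be $f$ with each coordinate clipped to $[-\Lambda,\Lambda]$. Clipping is one more fixed ReLU layer, since $\hat v=\sigma(f+\Lambda)-\sigma(f-\Lambda)-\Lambda$.

> **Algorithm 2: Euler sampling**
>
> 1. Draw $\hat Z_0\sim\mathcal N(0,I_d)$.
> 2. For $j=0,\dots,N-1$, set $\hat Z_{j+1}=\hat Z_j+(t_{j+1}-t_j)\hat v(\hat Z_j,t_j)$.
> 3. Return $\hat Z_N$. Its law given $f$ is denoted $\hat\pi$.

### 5.1 Error Guarantees

All results of this section are proved in Appendix F.

**Theorem 5.1 (Multiscale stability).** *For every $\mu$ on $[0,1]^d$ and every $f$ that is locally Lipschitz in $x$,*
$$W_2^2(\hat\pi,\mu)\lesssim\epsilon^2+\sum_{\ell<J}s_\ell^2\min\{1,\delta_\ell(f)\},\qquad \mathrm{TV}(\hat\pi,p_T)\lesssim\epsilon^2+\sum_{\ell<J}\delta_\ell(f).$$
*The implied factors do not depend on $f$ or $\mu$.*

**Theorem 5.2 (Main theorem).** *Suppose Assumption 2.1 holds. Run Algorithm 1, and then Algorithm 2 with $f=\bar f$.*

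*(a) For the sparse network,*
$$\big(\mathbb E\,W_2^2(\hat\pi,\mu)\big)^{1/2}\lesssim\epsilon+K^{-1/\bar k}.$$
*Training takes $\tilde O(K)$ operations, and generating a sample takes $\tilde O(\epsilon^{-2})$. After features with zero output weights are deleted, the network has size $\tilde O(K)$. On $\Omega$ its size is also $\tilde O(\epsilon^{-k})$.*

*(b) For the dense network with the parameters (2), $\big(\mathbb E\,W_2^2(\hat\pi,\mu)\big)^{1/2}\lesssim\epsilon$.*

An operation is an arithmetic operation, a comparison or a random draw.

**Corollary 5.3 (Minimax rate in nearly linear time).** *Let $\pi_1$ satisfy Assumption 2.1. Suppose we have $n$ independent observations from $\pi_1$, with $n$ large.*

*(a) Train the sparse network using each observation once. For any dyadic $\epsilon\in[\frac12n^{-1/4},n^{-1/\bar k}]$, the root-mean-square $W_2$ error is $\tilde O(n^{-1/\bar k})$. In particular, the choice $\epsilon\asymp n^{-1/4}$ needs no knowledge of $k$.*

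*(b) Let $k\ne4$, and draw the training data from the observations with replacement. For a suitable $\epsilon\asymp n^{-1/\bar k}(\log n)^{-C}$, both networks achieve*
$$\big(\mathbb E\,W_2^2(\hat\pi,\pi_1)\big)^{1/2}\le Cn^{-1/\bar k}$$
*with $\tilde O(n^{2/\bar k})$ Euler steps. The sparse network needs $\tilde O(n)$ training operations. The dense network needs width $\tilde O(n^{(k+15)/\bar k})$ and $\tilde O(n^{(k+27)/\bar k})$ SGD steps.*

Resampling the training set also achieves the rate in Corollary 5.3. The next guarantee cannot be obtained that way.

**Corollary 5.4 (Total variation).** *Let $\pi_1$ be a law on the cube with $\mathrm{TV}(\pi_1*\mathcal N(0,h^2I_d),\pi_1)\le Lh^\beta$ for all $h\le1$, where $0<\beta\le2$. Train the sparse network in one pass, with $\epsilon$ the largest power of $1/2$ not exceeding $n^{-1/(2\beta+d)}$. Then the law of $\hat Z_N/T$ has expected total variation distance $\tilde O((1+L)n^{-\beta/(2\beta+d)})$ from $\pi_1$.*

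This is the classical minimax exponent for $\beta$-Hölder densities.

**Proposition 5.5 (Lower bounds).** *Let $1\le k\le d$ be an integer. Suppose a procedure has $\mathbb EW_2\le\epsilon$ for every target on $[0,1]^k\times\{0\}^{d-k}$.*

*(a) It must read at least $c\epsilon^{-\bar k}$ observations.*

*(b) Any encoding of its output needs at least $c\epsilon^{-k}$ bits in the worst case.*

*(c) Separately, there is a two-point target for which $N$ Euler steps with the exact velocity give $W_2$ error at least $cN^{-1/2}$. This holds for every grid $0=t_0<\dots<t_N$ with $t_N\in[1/2,1)$.*

**Remark 5.6 (Optimality).** Take $K=\lceil\epsilon^{-\bar k}\rceil$ in Theorem 5.2(a). Then (a) matches its sample size and training time, (b) matches its description length (see Appendix F.3), and (c) matches its number of Euler steps, all up to logarithms. Part (c) concerns the flow-matching velocity and does not restrict distilled samplers.

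## 6 Conclusion and Future Work

**Conclusion.** In fixed dimension, flow matching trained by SGD and sampled by deterministic Euler steps is statistically and computationally optimal, up to logarithms, over bounded targets. The reason is that the low noise levels, which are expensive to learn, need only be learned coarsely.

**Limitations and future work.** The nearly linear time bound uses designed hidden layers that stay fixed. The dense result trains every weight from a standard initialization, but it covers two layers in the lazy regime, and its total cost $O(mK)$ is not nearly linear. Both results use a graded time grid and a clipped output, and they hold in mean square. The hidden powers of the logarithm depend on $d$. We do not obtain nearly linear time for fully connected networks of general depth.

## References

- E. Anand, A. Wang, M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301, 2026.
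- Anonymous. Gradient-descent based convergence and error analysis of flow matching in deep ReLU networks. Submission to ICLR 2027, 2026.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- S. Chakraborty, Q. Berthet, P. Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663, 2026.
- A. Daniely. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.
- K. Fukumizu et al. Flow matching achieves almost minimax optimal convergence. *ICLR*, 2025.
- Y. Gao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.
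- Y. Gao, Y. Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.
- P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.
- Y. He, Q. Yin, Y. Cao, J. Fan, H. Liu. A theory on flow matching with neural networks. arXiv:2606.10089, 2026.
- P. Jain et al. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*, 2017.
- Y. Jiao, N. Li, C. Cai, G. Li. Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
- Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast. arXiv:2209.03003, 2022.
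- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
- T. Müller et al. Instant neural graphics primitives with a multiresolution hash encoding. *ACM Trans. Graph.*, 2022.
- K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- R. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.
- M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- C. Schwab. *p- and hp-Finite Element Methods*. Oxford, 1998.
- C. Schwab, J. Zech. Deep learning in high dimension. *Analysis and Applications*, 2019.
- S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.
- J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
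- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- Z. Zhou, W. Liu. An error analysis of flow matching for deep generative modeling. *ICML*, 2025.

**Outline of the appendix.** Appendix A discusses related work, and Appendix B states the facts we quote. Appendices C, D and E treat approximation, generalization and training. Appendix F proves the results of Section 5, and Appendix G proves Lemma 2.2.

## A Related Work

**Guarantees that include optimization.** The closest results are those of Anonymous (2026) and Anand et al. (2026). The latter allow any fixed depth, and also use a zero output initialization and a ridge representation of the velocity. He et al. (2026) obtain the $W_1$ rate $\tilde O(n^{-1/(2(d+2))})$ for two-layer networks under a kernel compatibility condition.

**Statistical guarantees.** Fukumizu et al. (2025) and Gao and Jiao (2026) analyze empirical risk minimizers for smooth positive densities. The latter reach the optimal $W_2$ exponent for that smaller class with polynomially many passes, and our results do not supersede that rate. Chakraborty et al. (2026) obtain intrinsic-dimension rates for empirical risk minimizers with a stochastic sampler. These works do not bound the cost of training.

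**Origins of the techniques.**

- Weighting errors by their noise level goes back to the $W_1$ analysis of stochastic samplers by Oko et al. (2023).
- Li et al. (2024) bound the total variation error of deterministic samplers through density ratios and Jacobian errors. Lemma F.1 is a localized estimate of that kind. The additional step here is the blockwise recoupling, which gives a scale-weighted $W_2$ bound for a deterministic sampler and an arbitrary target.
- Gao (2026) and Gao and Jiao (2026) use local analyticity and Taylor approximation across noise levels.
- The sparse features resemble multiresolution encodings (Müller et al., 2022), and use the multiplication networks of Yarotsky (2017) and Schwab and Zech (2019).
- Lemma E.1 is a version of the bounds of Bach and Moulines (2013) and Jain et al. (2017).
- The ridge representation follows Barron (1993) and Bach (2017). The treatment of slowly moving features follows Daniely (2017).
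- Proposition 5.5(a,b) uses standard packing arguments (see Singh and Póczos, 2018). Jiao et al. (2026) prove discretization lower bounds for Gaussian targets.

## B Mathematical Background

**Fact B.1** (Yarotsky, 2017). The piecewise linear interpolant $h_L$ of $y^2$ on $[0,1]$ with mesh $2^{-L}$ is computed by a ReLU network of size $O(L)$. The difference $h_L(y)-y^2$ has supremum and Lipschitz constant at most $2^{-L}$.

**Fact B.2** (Inverse inequality; Schwab, 1998). A polynomial $P$ of degree at most $L$ on an interval of length $\tau$ satisfies $\|P'\|_{L^2}\le CL^2\tau^{-1}\|P\|_{L^2}$.

**Fact B.3** (Rudelson, 1999; dimension-free form in Oliveira, 2010). Let $\psi_1,\dots,\psi_m$, $m\ge2$, be i.i.d. in a separable Hilbert space, with norms at most $M$. Then
$$\mathbb E\Big\|\frac1m\sum_i\psi_i\otimes\psi_i\Big\|_{\rm op}\le C\Big(\|\mathbb E\,\psi_1\otimes\psi_1\|_{\rm op}+\frac{M^2\log m}m\Big).$$

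**Fact B.4** (Hajłasz, 1996; Mattila, 1995, Chapter 2). Let $M_\rho g(x)$ be the supremum of the averages of $g$ over balls centered at $x$ of radius at most $\rho$. Every locally Lipschitz $e$ satisfies
$$|e(x)-e(x')|\le C|x-x'|\big(M_{2|x-x'|}|\nabla e|(x)+M_{2|x-x'|}|\nabla e|(x')\big).$$
The centered maximal operator of any Radon measure on $\mathbb R^d$ is of weak type $(1,1)$, with a constant depending only on $d$.

**Fact B.5** (Weed and Bach, 2019). Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Then $W_2^2(\mu,\mu')\le C\sum_{j\ge1}4^{-j}\sum_{B\in\mathcal D_j}|\mu(B)-\mu'(B)|$.

## C Approximation Error

### C.1 ReLU realization of the sparse features

Let $\mathsf M(a,b)=h_L(|a+b|/2)-h_L(|a-b|/2)$ on $[-1,1]^2$. It takes values in $[-1,1]$ and vanishes when $ab=0$. By Fact B.1, $\mathsf M(a,b)-ab$ has supremum and Lipschitz constant at most $C2^{-L}$.

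At grid times, $\phi^\circ_{b,c,\alpha}$ is a product of at most $\Lambda+d+1$ piecewise linear factors. These are the hats $\sigma(1-|y_i|)$, the coordinates $y_i$ clipped to $[-1,1]$, and a trapezoid in $t$ that agrees with $\mathbf 1\{t\in b\}$ on the grid. Each factor is bounded by $1$ and is $\tau^{-1}$-Lipschitz in $x$.

Multiply the factors one at a time using $\mathsf M$. In the norm $\|\cdot\|_\infty+\tau\operatorname{Lip}_x$, the error after $j$ factors satisfies $E_{j+1}\le3E_j+C\Lambda2^{-L}$. Taking $L=C\Lambda$ makes the final error at most $\tau\nu$, which gives (1). The output vanishes whenever one factor does. ∎

### C.2 Proof of Theorem 3.1(a)

Fix a level. Call $(b,c)$ *relevant* if the box $\{|x-c|_\infty\le\tau\}\times b$ meets $G_2$. By Lemma 2.2(a), such a node $c$ lies within $C\Lambda s$ of $t_b\operatorname{supp}\mu$. Since $s/\tau\lesssim1$, Assumption 2.1 leaves $\tilde O(s^{-k})$ relevant pairs. Each pair carries $\tilde O(1)$ features.

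For a relevant pair, the polydisc of radius $\Lambda\tau$ about $(c,t_b)$ lies in a ball from Lemma 2.2(b), because $\sqrt{d+1}(\Lambda+1)\tau<r$. There $|v|\le\Lambda$. By Cauchy's estimates, a Taylor coefficient of $v$ of degree $j$ in the variable $y$ has norm at most $\Lambda^{1-j}$. Let $P_{b,c}$ be the Taylor polynomial of degree $\Lambda$. On the box,
$$|P_{b,c}-v|+\tau|\nabla(P_{b,c}-v)|\le C\sum_{j>\Lambda}(j+1)^{d+1}\Lambda^{1-j}\le\nu .$$

Let $A_*$ contain these coefficients for relevant pairs and zeros elsewhere. Then $|A_*^{(\ell)}|^2\lesssim s^{-k}$. The products of hats form a partition of unity. Hence on $G_2(t)$ with $t\in b$,
$$A_*\phi^\circ-v=\sum_c(P_{b,c}-v)\prod_i\sigma(1-|x_i-c_i|/\tau).$$
The sum has at most $2^d$ nonzero terms, all of them relevant. The two displays and (1) prove the claim. ∎

### C.3 Proof of Theorem 3.1(b)

**A smooth extension.** Let $D=d+1$. By mollifying an indicator, choose a smooth $\chi_\ell$ with values in $[0,1]$ that equals $1$ on $G_2\cap\{t\in I_\ell\}$ and is supported within distance $r_\ell/3$ of this set. Its derivatives of fixed order $j$ are $\lesssim s_\ell^{-j}$. Only adjacent levels have overlapping supports. So, with $\chi_{-1}=0$, the function
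$$V=\sum_\ell v\,\chi_\ell(1-\chi_{\ell-1})=v\Big(1-\prod_\ell(1-\chi_\ell)\Big)$$
is smooth, compactly supported, and equal to $v$ on $G_2$.

The support of the $\ell$th summand has volume $\lesssim s_\ell^{D-k}$. By Lemma 2.2(c), its squared $H^j$ norm is $\lesssim s_\ell^{D-k-2j}$ for $j=0$ and $j=D+3$. Interpolating and summing over levels gives $\|V\|^2_{H^{(D+3)/2}}\lesssim\epsilon^{-k-3}=Q$.

**A ridge representation.** Fourier inversion in polar coordinates gives $V(z)=\int_{\mathbb S^{D-1}}V_u(u\cdot z)\,du$, where
$$V_u(y)=\tfrac12(2\pi)^{-D}\int_{\mathbb R}\hat V(\lambda u)|\lambda|^{D-1}e^{i\lambda y}d\lambda .$$
By Plancherel's theorem,
$$\int\|V_u\|_{H^2(\mathbb R)}^2du\le C\int(1+|\xi|^2)^2|\xi|^{D-1}|\hat V(\xi)|^2d\xi\lesssim Q .$$
Let $\chi$ be a smooth cutoff equal to $1$ on $[-\Lambda,\Lambda]$, supported in $[-\Lambda-1,\Lambda+1]$, with bounded first and second derivatives. Integrating by parts twice gives, for $|z|\le\Lambda$,
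$$V(z)=\iint(\chi V_u)''(b)\,\sigma(u\cdot z-b)\,db\,du .$$

**Sampling the representation.** For $w=(w',w'')\sim\mathcal N(0,I_{D+1})$, put $(u,b)=(w',-w'')/|w'|$. This pair is independent of $|w|$ and has density $\varrho(b)=c(1+b^2)^{-(D+1)/2}$. Also $\sigma(w\cdot\bar z)=|w|(1+b^2)^{-1/2}\sigma(u\cdot z-b)$. Define
$$g(w)=\frac{\sqrt{1+b^2}\,(\chi V_u)''(b)}{\varrho(b)\,\mathbb E|w|}.$$
Then $\mathbb E[g(w)\sigma(w\cdot\bar z)]=v(z)$ on $G_2$. Since $1/\varrho\lesssim1$ on the support of $\chi$, we have $\mathbb E[|g(w)|^2(1+|w|^2)]\lesssim Q$.

Let $A_*$ have columns $g(w_i)/\sqrt m$. Then $\mathbb E|A_*|^2\lesssim Q$. For $z\in G_2$, the vector $A_*\phi_{W_0}(z)$ is an average of $m$ independent unbiased estimates of $v(z)$, each with variance $\lesssim Q$. ∎

## D Generalization Error

### D.1 Proof of Theorem 4.1 for the sparse network

Fix a grid time $t\in I_\ell$. A cube of the mesh $\tau\mathbb Z^d$ that meets $G_1(t)$ lies in $G_2(t)$, and $p_t$ varies on it by a factor of at most $3$. On this cube, $P=(\bar A-A_*)\phi^\circ(\cdot,t)$ is a polynomial of degree at most $\Lambda+d$. Applying Fact B.2 in each coordinate and summing over cubes gives
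$$s^2\int_{G_1(t)}|\nabla P|^2p_t\lesssim\int_{G_2(t)}|P|^2p_t .$$
By (1) and Theorem 3.1(a), the difference $\bar f-v-P$ and $s$ times its gradient are $\lesssim\nu(1+|\bar A^{(\ell)}-A_*^{(\ell)}|)$ on $G_2(t)$. Hence
$$\delta_\ell(\bar f)\lesssim\|\bar f-v\|_\ell+\nu\big(1+|\bar A^{(\ell)}-A_*^{(\ell)}|\big).$$
Theorem 3.2(a) and $\nu\le K^{-1/2}$ finish the proof. ∎

### D.2 Proof of Theorem 4.1 for the dense network

Fix a grid time $t\in I_\ell$. Write $w_i$ for the initial rows, $\bar w_i$ for the averaged rows, and $w_i^x$ for the spatial part of $w_i$.

**Step 1: motion of the hidden layer.** Work on $\Omega$. On $G_2$ we have $|\bar f-F|\le\Lambda|\bar A|/\sqrt m$ and, almost everywhere,
$$|\nabla\bar f-\nabla F|\le\frac1{\sqrt m}\sum_i|\bar A_{\cdot i}|\Big(|\bar w_i-w_i|+|w_i^x|\,\mathbf 1\{|w_i\cdot\bar z|\le\Lambda|\bar w_i-w_i|\}\Big).$$
For a fresh $X_t$ and given $X_1$, the variable $w_i\cdot(X_t,t,1)$ is Gaussian with standard deviation $(1-t)|w_i^x|$. So the indicator has probability $\lesssim|\bar w_i-w_i|/(s|w_i^x|)$. By Cauchy–Schwarz and $|\bar W-W_0|\le1$,
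$$\delta_\ell(\bar f)\le\delta_\ell(F)+\tilde O(|\bar A|/\sqrt m).$$
The last term has expectation $\lesssim\sqrt\zeta\le\epsilon^2$ on $\Omega$. The same bound holds for the contribution of $|F-v|$ to $\delta_\ell(F)$. It remains to treat $\nabla F-\nabla v$.

**Step 2: low frequencies.** Let $\kappa$ be a smooth radial kernel supported in the unit ball of $\mathbb R^d$, with integral $1$ and vanishing moments of orders $1,\dots,d+1$. Let $\kappa_\rho$ be its rescaling to radius $\rho=\vartheta s\le r/2$. Decompose
$$\nabla F-\nabla v=(\nabla F-\kappa_\rho*\nabla F)+(\nabla\kappa_\rho)*(F-v)+(\kappa_\rho*\nabla v-\nabla v).$$
On $G_1(t)$, Taylor's theorem bounds the third term by $\tilde O(\vartheta^{d+2}/s)\lesssim\epsilon^2/s$. By local comparability of $p_t$, the second term satisfies
$$s\int_{G_1(t)}|(\nabla\kappa_\rho)*(F-v)|\,p_t\le\frac C\vartheta\int_{G_2(t)}|F-v|\,p_t .$$
Its expected contribution to $\mathbf 1_\Omega\delta_\ell(F)$ is therefore $\lesssim\sqrt\zeta/\vartheta=\epsilon^2$.

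**Step 3: high frequencies.** Write $w_i\cdot\bar z=|w_i^x|(u_i\cdot x-b_i)$. The pairs $(u_i,b_i)$ are i.i.d. with bounded density on $\mathbb S^{d-1}\times\mathbb R$. Indeed, given $w_i^x$, the density of $b_i$ is at most $|w_i^x|$, and $|w_i^x|$ is independent of $u_i$. Put
$$\psi(y)=\mathbf 1\{y>0\}-\int\kappa(x)\mathbf 1\{x_1<y\}\,dx,\qquad \psi_i(x)=\psi\big((u_i\cdot x-b_i)/\rho\big).$$
The first term of the decomposition equals $m^{-1/2}\sum_i\bar A_{\cdot i}(w_i^x)^\top\psi_i$. On $\Omega$, its $L^2(p_t)$ norm is at most $\Lambda|\bar A|\,\|S\|_{\rm op}^{1/2}$, where $S=m^{-1}\sum_i\psi_i\otimes\psi_i$ acts on $L^2(p_t)$.

The function $\psi$ is bounded and supported in $[-1,1]$. The moment conditions give $|\hat\psi(\lambda)|\le C\min\{|\lambda|^{d+1},|\lambda|^{-1}\}$, and so $|\hat\psi(\lambda)|^2\le C|\lambda|^{d-1}$. Let $g\in L^2(p_t)$ and $h=gp_t$. Plancherel's theorem in $b$, followed by polar coordinates, gives
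$$\mathbb E\langle g,\psi_1\rangle_{L^2(p_t)}^2\le C\iint\rho^2|\hat\psi(\rho\lambda)|^2|\hat h(\lambda u)|^2d\lambda\,du\le C\rho^{d+1}\int h^2\le C\vartheta^{d+1}\|g\|^2_{L^2(p_t)}.$$
The last step uses $p_t\le Cs^{-d}$. Fact B.3 now gives $\mathbb E\|S\|_{\rm op}\lesssim\vartheta^{d+1}+1/m$. By Cauchy–Schwarz and (2),
$$\mathbb E\big[\mathbf 1_\Omega|\bar A|\,\|S\|_{\rm op}^{1/2}\big]\lesssim(Q\vartheta^{d+1}+Q/m)^{1/2}\le(\epsilon^4+\zeta)^{1/2}\lesssim\epsilon^2 .$$
Averaging over the grid times of $I_\ell$ completes the proof. ∎

## E Learning the Velocity Field

### E.1 The sparse network

**Lemma E.1.** *Let $(\varphi_j,\xi_j)\in\mathbb R^M\times\mathbb R$ be i.i.d. with $\eta|\varphi_j|^2\le1$, $\mathbb E[\xi_j\mid\varphi_j]=0$ and $\mathbb E[\xi_j^2\mid\varphi_j]\le V$. Let $y_0$ be deterministic and let*
$$y_{j+1}=(I-\eta\varphi_j\varphi_j^\top)y_j+\eta\xi_j\varphi_j .$$
*Put $H=\mathbb E\varphi_j\varphi_j^\top$, $B=|y_0|^2+\eta VM$ and $\bar y=K^{-1}\sum_{j<K}y_j$. Then $\mathbb E|y_j|^2\le B$ and $\mathbb E\,\bar y^\top H\bar y\le2B/(\eta K)$.*

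*Proof.* Split $y_j$ into the noiseless solution started at $y_0$ and the noisy solution started at $0$. The first has norm at most $|y_0|$. The second has mean zero given all the $\varphi_i$, so the cross term vanishes. Its covariance is at most $\eta VI$. This follows by induction, because $\mathbb E(I-\eta\varphi\varphi^\top)^2\preceq I-\eta H$ and $\eta V(I-\eta H)+\eta^2VH=\eta VI$. Thus $\mathbb E|y_j|^2\le B$.

Next, $\mathbb E[y_{j+i}\mid y_j]=(I-\eta H)^iy_j$. Therefore
$$K^2\,\mathbb E\,\bar y^\top H\bar y\le2\sum_{j<K}\sum_{i\ge0}\mathbb E\,y_j^\top H(I-\eta H)^iy_j\le\frac2\eta\sum_{j<K}\mathbb E|y_j|^2.\qquad∎$$

**Proof of Theorem 3.2(a).** Let $\Omega$ be the event that every $z_j$ lies in $G_2$. Then $\Pr(\Omega^c)\le K\nu\le\epsilon^2$. Features of different levels are never active together, so each $A^{(\ell)}$ follows its own recursion.

Consider an auxiliary run $A_j'$ that skips inputs outside $G_2$ and replaces the label $U_j$ by $A_*\phi(z_j)+U_j-v(z_j)$. On the relevant features of level $\ell$, each row of $A_j'-A_*$ obeys Lemma E.1. Theorem 3.1(a) and Lemma 2.2(a) give $M\lesssim s_\ell^{-k}$, $|y_0|^2\lesssim s_\ell^{-k}$ and $V\le C\Lambda$. Since $1/\eta\lesssim1$,
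$$\mathbb E|\bar A'^{(\ell)}-A_*^{(\ell)}|^2\lesssim s_\ell^{-k},\qquad \mathbb E\|(\bar A'-A_*)\phi\|_\ell^2\lesssim s_\ell^{-k}/K.$$
On $\Omega$, the labels of the two runs differ by $\tilde O(\nu)$. Each matrix $I-\eta\phi\phi^\top$ is a contraction, so $|A_j-A_j'|\lesssim K\nu\le K^{-1/2}$. Together with Theorem 3.1(a), this proves the claim. ∎

### E.2 The dense network

**Proof of Theorem 3.2(b).** We analyze the run that skips inputs outside $G_2$. It agrees with Algorithm 1 except with probability $K\nu\le\epsilon^2$. We also restrict to initializations whose rows have norm at most $\Lambda$, which fails with probability at most $\nu$. All expectations below include the indicator of this restriction.

Let $f_j=A_j\phi_{W_j}$ and $e_j=(f_j(z_j)-U_j)\mathbf 1\{z_j\in G_2\}$. The updates satisfy
$$A_{j+1}=A_j-\zeta e_j\phi_{W_j}(z_j)^\top,\qquad |W_{j+1}-W_j|\le\Lambda\zeta m^{-3/2}|e_j||A_j|.$$
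Write $\mathbb E_j$ for expectation given the past. Then $\mathbb E_j|e_j|^2\le\|f_j-v\|^2+2d$.

Let $j_*$ be the first $j$ with $|W_j-W_0|>1$, capped at $K$. For $j<j_*$, on $G_2$ we have $|\phi_{W_j}|\le2\Lambda^2$ and $|\phi_{W_j}-\phi_{W_0}|\le\Lambda/\sqrt m$. Expand $|A_{j+1}-A_*|^2$. Its cross term has conditional mean
$$-2\zeta\langle f_j-v,\ f_j-A_*\phi_{W_j}\rangle\le-\zeta\|f_j-v\|^2+\zeta\|A_*\phi_{W_j}-v\|^2 .$$
Since $4\Lambda^4\zeta\le1/2$, for $j<j_*$ we obtain
$$\mathbb E_j|A_{j+1}-A_*|^2\le|A_j-A_*|^2-\frac\zeta2\|f_j-v\|^2+2\zeta\Big(\|A_*\phi_{W_0}-v\|^2+\frac{\Lambda^2|A_*|^2}m\Big)+8d\Lambda^4\zeta^2 .$$
Sum this inequality, using Theorem 3.1(b) and the relations $m\le K\zeta\le2m$ and $Q\le m\zeta\le2Q$. This yields
$$\max_{j\le K}\mathbb E|A_{j\wedge j_*}|^2\lesssim Q,\qquad \frac1K\mathbb E\sum_{j<j_*}\|f_j-v\|^2\lesssim\frac Q{K\zeta}\le\zeta.\tag{3}$$
By (3) and Cauchy–Schwarz,
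$$\mathbb E|W_{j_*}-W_0|\lesssim\zeta m^{-3/2}K\sqrt Q\lesssim\sqrt{Q/m}\le\epsilon^2 .$$
Markov's inequality gives $\Pr(j_*<K)\lesssim\epsilon^2$.

Let $\Omega$ be the event that the initial rows are bounded as above, no input is skipped, and $j_*=K$. On $\Omega$, convexity gives $|\bar W-W_0|\le1$, $|\bar A|^2\le K^{-1}\sum_{j<K}|A_j|^2$ and
$$\|F-v\|^2\le\frac2K\sum_{j<K}\Big(\|f_j-v\|^2+\frac{\Lambda^2|A_j|^2}m\Big).$$
The claim follows from (3). ∎

## F End-to-End Guarantees

### F.1 One Euler step

Let $\Psi_j(x)=x+(t_{j+1}-t_j)\hat v(x,t_j)$ and $e_j=(\hat v-v)(\cdot,t_j)$. For $t_j\in I_\ell$, define
$$D_j=\int_{G_1(t_j)}(|e_j|+s_\ell|\nabla e_j|)\,p_{t_j}.$$
On $G_1$ we have $|v|\le\Lambda-1$. So clipping gives $|e_j|\le|f-v|$ and, almost everywhere,
$$|\nabla e_j|\le|\nabla f-\nabla v|+|\nabla v|\mathbf 1\{|f-v|\ge1\}.$$
By Lemma 2.2(c), the average of $D_j$ over level $\ell$ is therefore $\lesssim\delta_\ell(f)$.

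**Lemma F.1.** *For $t_j\in I_\ell$ and $\Delta=t_{j+1}-t_j$,*
$$\mathrm{TV}\big((\Psi_j)_\#p_{t_j},p_{t_{j+1}}\big)\lesssim\frac\Delta{s_\ell}(D_j+\epsilon^2)+\nu .$$

*Proof.* Drop the indices. The map $\Psi$ need not be injective, so we first find a large set on which it is. Let $g=|\nabla e|\mathbf 1_{G_1(t)}$. For a small constant $c$, put
$$E=\{x\in G_0(t):\Delta M_{r/2}g(x)\le c\}.$$
At points of $G_0(t)$, $M_{r/2}g$ is at most three times the centered maximal function of $g$ with respect to $p_t$. Fact B.4 gives $p_t(E^c)\le\nu+C\Delta D/s$.

Suppose $x,x'\in E$ and $\Psi(x)=\Psi(x')$. Clipping forces $|x-x'|\le2\sqrt d\Lambda\Delta\le r/4$. Then Fact B.4 and Lemma 2.2(c) give
$$|x-x'|=\Delta|\hat v(x,t)-\hat v(x',t)|\le(2Cc+\epsilon^2)|x-x'|.$$
For small $c$ this forces $x=x'$, so $\Psi$ is injective on $E$. By Lebesgue differentiation, $\Delta|\nabla e|\le c$ and hence $\Delta|\nabla\hat v|\le1/2$ almost everywhere on $E$.

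For $x\in E$, set
$$\mathcal R(x)=\log\frac{p_{t+\Delta}(\Psi(x))\det\nabla\Psi(x)}{p_t(x)} .$$
By the area formula, the two laws in the statement have common mass at least $\int_E\min\{1,e^{\mathcal R}\}p_t$. Their total variation distance is therefore at most $p_t(E^c)+\int_E|\mathcal R|p_t$.

Taylor's theorem and Lemma 2.2(c) give
$$\mathcal R=\Delta\big(\partial_t\log p+\hat v\cdot\nabla\log p+\operatorname{div}\hat v\big)+\tilde O\big(\Delta^2/s^2+\Delta^2|\nabla e|^2\big).$$
By the continuity equation, the first bracket equals $e\cdot\nabla\log p+\operatorname{div}e$. Since $\Delta/s\le\epsilon^2$ and $\Delta|\nabla e|\le c$, we get $|\mathcal R|\lesssim(\Delta/s)(|e|+s|\nabla e|+\epsilon^2)$. Integrating over $E$ finishes the proof. ∎

### F.2 Recoupling and the proof of Theorem 5.1

The next lemma replaces Grönwall's inequality over long times. It requires no continuity of the map $S$.

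**Lemma F.2.** *Let $(Y,Y')$ be any coupling of laws $\mu_1,\mu_2$ on $\mathbb R^d$. Let $S$ be measurable with $|S(x)-x|\le H$ for all $x$. Then*
$$W_2^2(S_\#\mu_1,S_\#\mu_2)\le C\big(H^2\,\mathrm{TV}(\mu_1,\mu_2)+H\,\mathbb E|Y-Y'|+\mathbb E|Y-Y'|^2\big).$$

*Proof.* A uniformly shifted grid of cubes of side $H$ separates $Y$ from $Y'$ with probability at most $\sqrt d\,\mathbb E|Y-Y'|/H$. Fix a shift for which the separation probability $\omega$ obeys this bound.

Let $\mu_1',\mu_2'$ be the laws of $Y,Y'$ restricted to the event that they are not separated. These two measures give each cube the same mass. Moreover, $(\mu_1'-\mu_2')_+$ has mass at most $\mathrm{TV}(\mu_1,\mu_2)+\omega$.

Build a new coupling in three parts, and compute the cost of each after applying $S$.

1. Place the common part $\mu_1'\wedge\mu_2'$ on the diagonal. This costs nothing.
2. Couple the remainders of $\mu_1'$ and $\mu_2'$ within each cube. This costs at most $(2+\sqrt d)^2H^2(\mathrm{TV}(\mu_1,\mu_2)+\omega)$.
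3. Keep the separated pairs $(Y,Y')$. This costs at most $8H^2\omega+2\mathbb E|Y-Y'|^2$.

Adding the three costs proves the lemma. ∎

**Proof of Theorem 5.1.** Push-forwards do not increase total variation. Summing Lemma F.1 over all steps therefore proves the total variation bound.

For the $W_2$ bound, fix a block $[t_a,t_{a'})$ in level $\ell$ and put $\delta=\delta_\ell(f)+\epsilon^2$. Draw $X\sim p_{t_a}$. Let $Y_j$, for $a\le j\le a'$, be the Euler iterates started at $X$. Let $Y_j'$ be the exact flow from $X$ at time $t_j$, so that $Y_j'\sim p_{t_j}$. Lemma F.1 gives
$$\mathrm{TV}(\operatorname{Law}Y_j,p_{t_j})\lesssim\delta\qquad(a\le j\le a').\tag{4}$$

Suppose $X\in G_0(t_a)$. Since $\Lambda\tau=r/(2\Lambda)$, both paths stay in the ball of radius $r/2$ about $(X,t_a)$ throughout the block. In that ball $\tau|\nabla v|\le1$ and $|e_j|\le C\Lambda$. Grönwall's inequality over this one block thus loses only a constant factor:
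$$|Y_{a'}-Y_{a'}'|\lesssim\sum_{a\le j<a'}\Delta\big(\min\{|e_j(Y_j)|,C\Lambda\}+\Delta/s\big).$$
By (4), $\mathbb E\min\{|e_j(Y_j)|,C\Lambda\}\lesssim D_j+\delta$. The right side of the display therefore has mean $\lesssim s\delta$. It is also always $\lesssim s$.

To handle $X\notin G_0(t_a)$, note that $\mathbb E|v(X_t,t)|^4\le\mathbb E|U|^4\le C$. With clipping, this gives $\mathbb E|Y_{a'}-Y_{a'}'|^4\lesssim s^4$. We apply Cauchy–Schwarz on this event, whose probability is at most $\nu\le\delta^2$. Altogether,
$$\mathbb E|Y_{a'}-Y_{a'}'|\lesssim s\delta,\qquad \mathbb E|Y_{a'}-Y_{a'}'|^2\lesssim s^2\delta.\tag{5}$$
Since total variation is at most $1$, and by the fourth-moment bound, (4) and (5) also hold with $\min\{1,\delta\}$ in place of $\delta$.

Let $S_j=\Psi_{N-1}\circ\dots\circ\Psi_j$, with $S_N$ the identity. At most time $s$ remains after the block, so $|S_{a'}(x)-x|\le\sqrt d\Lambda s$. Lemma F.2, together with (4) and (5), gives
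$$W_2\big((S_a)_\#p_{t_a},(S_{a'})_\#p_{t_{a'}}\big)\lesssim s_\ell\min\{1,\delta_\ell(f)+\epsilon^2\}^{1/2}.$$
These distances form a chain from $\hat\pi=(S_0)_\#p_0$ to $p_T$, with $J\Lambda^4\lesssim1$ links. Finally, $W_2^2(p_T,\mu)\le\mathbb E|X_T-X_1|^2\le2d\epsilon^2$. The triangle inequality completes the proof. ∎

### F.3 Proofs of Theorem 5.2 and its corollaries

**Proof of Theorem 5.2.** Apply Theorem 5.1, bounding each minimum by $1$ outside $\Omega$. For the dense network, Theorem 4.1 gives (b) at once. For the sparse network it gives
$$\mathbb EW_2^2(\hat\pi,\mu)\lesssim\epsilon^2+\sum_\ell s_\ell^2\min\{1,(s_\ell^{-\bar k}/K)^{1/2}\}.$$
If $s_\ell\le K^{-1/\bar k}$, the summand is at most $K^{-2/\bar k}$. Otherwise it is at most $s_\ell^{2-\bar k/2}K^{-1/2}\le K^{-2/\bar k}$, because $\bar k\ge4$. This proves the error bound in (a).

Each input activates at most $R=\tilde O(1)$ features. Their indices and values can be computed from $(x,t)$ in $\tilde O(1)$ operations. Store only the columns that have been updated, in a balanced search tree. Accumulate the average through
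$$\bar A=\sum_{j<K}\frac{K-1-j}K(A_{j+1}-A_j).$$
Then each SGD step and each Euler step costs $\tilde O(1)$ operations. At most $RK$ columns are ever updated. On $\Omega$ they are all relevant, so there are $\tilde O(\epsilon^{-k})$ of them. ∎

For the description length in Remark 5.6, Markov's inequality shows that $\Omega\cap\{|\bar A|\le\epsilon^{-k/2-1}\}$ fails with probability $\tilde O(\epsilon^2)$. When the size or norm bound fails, return the zero network. Rounding $\bar A$ to multiples of $\nu$ changes each $\delta_\ell$ by $\tilde O(\nu)$. Hence $\tilde O(\epsilon^{-k})$ bits suffice for the same error bound.

**Proof of Corollary 5.3.** Part (a) is Theorem 5.2(a) with $\mu=\pi_1$ and $K=n\le\epsilon^{-\bar k}$.

For (b), condition on the data and let $\mu$ be the empirical measure $\mu_n$. Its support is contained in that of $\pi_1$, so Assumption 2.1 holds with the same constants. For the sparse network take $K=\lceil\epsilon^{-\bar k}\rceil$. A large enough power of $\log n$ in the choice of $\epsilon$ makes $\mathbb EW_2^2(\hat\pi,\mu_n)\le n^{-2/\bar k}$ for both networks.

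At most $C2^{jk}$ cubes of $\mathcal D_j$ meet the support. Fact B.5 and Cauchy–Schwarz give, for $k\ne4$,
$$\mathbb EW_2^2(\mu_n,\pi_1)\le C\sum_j4^{-j}\min\{1,(2^{jk}/n)^{1/2}\}\le Cn^{-2/\bar k}.$$
The triangle inequality finishes the proof. ∎

**Proof of Corollary 5.4.** Take $k=d$ and $K=n\le\epsilon^{-(d+4)}$. Theorems 4.1 and 5.1 give
$$\mathbb E\,\mathrm{TV}(\hat\pi,p_T)\lesssim\epsilon^2+(\epsilon^{-d}/n)^{1/2}\lesssim\epsilon^\beta .$$
Dividing by $T$ preserves total variation. It maps $p_T$ to $\pi_1*\mathcal N(0,(\epsilon/T)^2I_d)$, which is within $L(2\epsilon)^\beta$ of $\pi_1$. ∎

### F.4 Proof of Proposition 5.5

**Parts (a) and (b).** Choose an even number $M\asymp\epsilon^{-k}$ of $40\epsilon$-separated points in $[0,1]^k$, and group them into pairs. For $\omega\in\{\pm1\}^{M/2}$, give the points of the $i$th pair masses $(1\pm\omega_i/2)/M$. The Varshamov–Gilbert bound provides $e^{cM}$ sign vectors at pairwise Hamming distance at least $M/16$. The corresponding laws are at total variation distance at least $1/16$, and hence at $W_2$ distance at least $10\epsilon$. Their pairwise KL divergences are at most $\log3$.

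No output lies within $\epsilon$ of two of these laws, which proves (b). By Markov's inequality, the procedure identifies the true law with probability at least $4/5$. Fano's inequality then requires $c\epsilon^{-k}$ observations.

Next consider the two laws on $\{0,e_1\}$ that give $e_1$ mass $1/2\pm50\epsilon^2$. They are at $W_2$ distance $10\epsilon$ and have KL divergence $O(\epsilon^4)$. By Pinsker's inequality, distinguishing them requires $c\epsilon^{-4}$ observations. This proves (a).

**Part (c).** Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\lambda=\Phi(1/4)$. Take $\mu=(1-\lambda)\delta_0+\lambda\delta_{e_1}$. The first coordinate evolves independently of the others. In the variables
$$a=\frac t{2(1-t)},\qquad y=\frac{x_1-t/2}{1-t},$$
the flow is $y'=D(y,a)$, where $D(y,a)=\tanh\big(ay+\frac12\log\frac\lambda{1-\lambda}\big)$. Direct substitution shows that an Euler step in $(x,t)$ is exactly $y_{j+1}=y_j+(a_{j+1}-a_j)D(y_j,a_j)$.

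*The separating trajectory is concave.* Let $y_*$ be the solution with $y_*(0)=-1/4$. The mass above $y_*$ remains $\lambda$, which means
$$(1-\lambda)\bar\Phi(a+y_*)=\lambda\bar\Phi(a-y_*).$$
Hence $y_*<0$. With the Gaussian hazard rate $H=\Phi'/\bar\Phi$, the identity gives
$$y_*'=\tanh\Big(\frac12\log\frac{H(a-y_*)}{H(a+y_*)}\Big).$$
The function $(\log H)'(x)=H(x)-x$ is the Gaussian mean residual life, which is positive and strictly decreasing. Thus $0<y_*'<1$, and the logarithm in the last display has derivative
$$(1-y_*')(\log H)'(a-y_*)-(1+y_*')(\log H)'(a+y_*)<0 .$$
So $y_*$ is increasing and strictly concave, with $y_*''\le-c$ on $[0,1/2]$.

*Euler paths cross it.* Let $g$ be the piecewise linear Euler path minus $y_*$. The function $g$ is convex on each step. Its right derivative is nonnegative at any node where $g\ge0$, because $D$ is nondecreasing in $y$. Hence, once $g$ is nonnegative, it stays nonnegative.

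Suppose $g<0$ throughout $[0,1/2]$, and note that $a_N\ge1/2$. On the part of the $j$th step inside this interval,
$$g'(a)\ge-|g(a_j)|+c(a-a_j).$$
It follows first that $|g|\le e|g(0)|$ there. Integrating and applying Cauchy–Schwarz to the step lengths then gives $g(1/2)\ge-C|g(0)|+c/(8N)$. This is a contradiction when $|g(0)|\le c'/N$ for a small constant $c'$.

Every starting point $y_0\ge-1/4-c'/N$ therefore ends at $y_N\ge y_*(a_N)\ge-1/4$. Since $t_N\ge1/2$, this means $x_1\ge1/8$. These starting points have probability at least $\lambda+c''/N$. Any coupling with $\mu$ must move mass $c''/N$ from $\{x_1\ge1/8\}$ to the origin, so $W_2^2\ge c''/(64N)$. ∎

## G Properties of the True Velocity Field

**Proof of Lemma 2.2.** If $|X_0|\le\sqrt\Lambda$, then $X_t$ lies in the ball of radius $\sqrt d+\sqrt\Lambda$ about the origin. Outside $G_0(t)$ we have $p_t\le\epsilon^{-d}e^{-\Lambda}$. Hence, for large $C_1$,
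$$\Pr[X_t\notin G_0(t)]\le2^{d/2}e^{-\Lambda/4}+C\Lambda^{d/2}\epsilon^{-d}e^{-\Lambda}\le\nu .$$

Now fix $z=(x,t)\in G_2$ in level $\ell$, so that $q(z)\ge e^{-2\Lambda}$. The distance bound follows from the definition of $q$. Put $u=(x-ty)/(1-t)$. Let $\mathbb E_z$ denote expectation over $y$ under the posterior law $e^{-|u|^2/2}\mu(dy)/q(z)$. Then $\mathbb E_ze^{|u|^2/2}=1/q(z)\le e^{2\Lambda}$. Jensen's inequality gives
$$\mathbb E_z|u|^2\le4\Lambda,\qquad \mathbb E_ze^{\lambda|u|^2}\le e^{4\lambda\Lambda}\quad(0\le\lambda\le1/2).\tag{6}$$
Given $X_t=x$ we have $U=y-u$, which completes (a).

For complex $z'=(x',t')$ with $|z'-z|<r_\ell$, put $u'=(x'-t'y)/(1-t')$. Then $|u'-u|\le C\Lambda^{-2}(1+|u|)$. So the quantity $\xi=\frac12\sum_i(u_i^2-u_i'^2)$ satisfies $|\xi|\le C\Lambda^{-2}(1+|u|^2)$, and (6) gives $\mathbb E_ze^{2|\xi|}\le e^{C/\Lambda}$. The holomorphic extensions are
$$\frac{q(z')}{q(z)}=\mathbb E_ze^\xi,\qquad v(z')=\frac{\mathbb E_z[(y-u')e^\xi]}{\mathbb E_ze^\xi}.$$
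The first differs from $1$ by at most $e^{C/\Lambda}-1\le1/2$. Cauchy–Schwarz and (6) then bound the second by $C\sqrt\Lambda$. This proves (b).

Finally, apply Cauchy's estimates to $v$ and to the bounded holomorphic function $\log(p(z')/p(z))$. Their derivatives of order $j$ on the ball of radius $r_\ell/2$ are at most $C_j\sqrt\Lambda\,r_\ell^{-j}$. In particular $|\nabla v|\le C\Lambda^{5/2}/s_\ell\le1/\tau_\ell$, which proves (c). ∎
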